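# HOW MANY LINEARIZATIONS ARE NEEDED TO FIND A WEAK SHARP MINIMUM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Ferris showed that, near a set of weak sharp minima, every solution of the linearized problem solves the original one. We determine how many linearized problems must be solved before this happens. The objective is convex with an $L$-Lipschitz gradient, the constraint set is compact and convex with Euclidean diameter at most $D$, and the modulus of sharpness is $\alpha$. Put $\kappa=LD/\alpha$. For the conditional gradient method with exact line search, the worst case has order $\kappa^{3/2}$. The lower bound is attained on polytopes in $\mathbf R^8$, with a unique minimizer and no ties in any subproblem. The order is also $\kappa^{3/2}$ for the step sizes $2/(k+2)$. For the short step rule it is $\kappa^2$, but this falls to $O(\kappa\log\kappa)$ when the minimizer is unique. None of these rules is optimal. We give a method that uses no problem constants and solves $O(\kappa)$ linearized problems. In unrestricted dimension, no method that accesses the constraints only by linear minimization has a better order, even with randomization.

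**Key words.** weak sharp minima, finite termination, conditional gradient method, lower bounds

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

Let $f:\mathbf R^n\to\mathbf R$ be a convex function whose gradient is $L$-Lipschitz on $\mathbf R^n$, and let $S$ be a nonempty compact convex set of diameter at most $D$. Write $\bar f$ for the minimum of $f$ over $S$ and $\bar S$ for the solution set. Following Burke and Ferris [5], we call $\bar S$ a set of *weak sharp minima* with modulus $\alpha>0$ if

$$f(x)\ge \bar f+\alpha\operatorname{dist}(x\mid\bar S)\quad\text{for all }x\in S. \tag{1}$$

These hypotheses are in force throughout. Extending work of Al-Khayyal and Kyparisis [2], it is shown in [5, Cor. 4.5] that every solution of

$$\underset{v\in S}{\text{minimize}}\quad\langle\nabla f(x),v\rangle \tag{2}$$

belongs to $\bar S$ once $x$ is near $\bar S$. A convergent algorithm can therefore be made finite by solving (2) from time to time. Our purpose is to find the best quantitative form of this statement when linear subproblems are also the means of approaching $\bar S$. The relevant parameter is

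$$\kappa:=LD/\alpha .$$

Enlarging $D$ if necessary, we assume $\kappa\ge2$.

The conditional gradient method [8] starts at $x^0\in S$, takes a solution $v^k$ of (2) at $x=x^k$, and sets

$$x^{k+1}=x^k+\gamma_k(v^k-x^k). \tag{3}$$

With $G_k:=\langle\nabla f(x^k),x^k-v^k\rangle$, the three classical choices of $\gamma_k\in[0,1]$ are:

- *exact line search*, where $x^{k+1}$ minimizes $f$ on the segment $[x^k,v^k]$;
- the *open loop* rule $\gamma_k=2/(k+2)$;
- the *short step* rule $\gamma_k=\min\{1,G_k/(L\|v^k-x^k\|^2)\}$.

The *termination index* $T$ is the least $k$ with $v^k\in\bar S$. We obtain the following orders for its supremum over all dimensions, all problems with $LD/\alpha\le\kappa$, and all starting points and choices of minimizers.

| Method | Weak sharp minima | $\bar S$ a single point |
|---|---|---|
| exact line search | $\Theta(\kappa^{3/2})$ | $\Theta(\kappa^{3/2})$ |
| open loop | $\Theta(\kappa^{3/2})$ | $\Theta(\kappa^{3/2})$ |
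| short step | $\Theta(\kappa^2)$ | $O(\kappa\log\kappa)$ |
| best method using linear minimization | $\Theta(\kappa)$ | $\Theta(\kappa)$ |

The last row counts linear minimizations, and its lower bound uses dimension proportional to $\kappa$. The other lower bounds hold in dimension eight or three. The first row is the main result. It shows that exact line search can be slower than the short step by a factor of order $\sqrt\kappa/\log\kappa$ at a sharp minimum. The third row shows that the passage from sharp to weak sharp minima, which does not affect finiteness, can almost square the termination index.

Finite termination of conditional gradient methods at a unique sharp minimum goes back to Dunn [7]; see also Guélat and Marcotte [11]. The closest explicit estimate that we know is due to Garber [9, Thm. 4]. For a polytope whose only solution is a vertex $\bar x$, he bounds the number of exact line search steps by $O(LD^2/\nu)$, where $\nu>0$ is the least value of $\langle\nabla f(\bar x),v-\bar x\rangle$ over the other vertices. Since vertices may lie arbitrarily near $\bar x$, this gives no bound in terms of $\kappa$. Bounds for identifying the active face with away steps appear in [4], and convergence rates under growth conditions in [16], [17]. The best bound in terms of $\kappa$ alone that we can extract from earlier work is $O(\kappa^2)$. It comes from combining [5] with the classical $O(1/k)$ rate.

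The lower bounds of Jaggi [13] and Lan [14], and the recent ones for strongly convex sets [10], [12], concern approximate solutions. That exact line search can lose to a simpler rule is known for solutions in the relative interior of a face of a polytope [6], [19]. There the slow method does not terminate at all.

In §2 we derive the inequality on which the upper bounds rest. Exact line search is treated in §3 and the other classical rules in §4. The optimal method and its matching lower bound are given in §5.

All norms are Euclidean. The projection of $x$ onto a closed convex set $C$ is $P(x\mid C)$, and $\operatorname{co}$ denotes the convex hull. We abbreviate

$$d(x):=\operatorname{dist}(x\mid\bar S),\qquad E(x):=f(x)-\bar f,\qquad E_k:=E(x^k).$$

By convexity, $G_k\ge E_k$. We also use the standard inequalities [15, Thm. 2.1.5]

$$\frac1{2L}\|\nabla f(x)-\nabla f(z)\|^2\le B(x,z)\le\frac L2\|x-z\|^2, \tag{4}$$

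where $B(x,z):=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$.

## 2. Geometry of the linearized problem.

Replacing $f(x)$ by $(L/\alpha^2)f(\alpha x/L)$ and $S$ by $(L/\alpha)S$ changes neither $\kappa$ nor the step sizes of any method in this paper. In proving upper bounds we therefore assume

$$L=\alpha=1,\qquad D=\kappa .$$

The lemmas of this section are stated in this normalization. Fix $\bar x\in\bar S$ and split the error into its linear and nonlinear parts:

$$E=\ell+h,\qquad \ell(x):=\langle\nabla f(\bar x),x-\bar x\rangle,\qquad h(x):=B(x,\bar x)\ge0 .$$

The first lemma is contained in [5, Thms. 2.2 and 3.1]. We include the short proof.

LEMMA 2.1. *The functions $\ell$, $h$, and $\nabla h$ vanish on $\bar S$, and $d\le\ell\le E$ on $S$.*

*Proof.* Optimality of $\bar x$ gives $\ell\ge0$ on $S$. Since $\ell+h=0$ on $\bar S$, both terms vanish there. Thus each point of $\bar S$ minimizes $h$ over $\mathbf R^n$, and $\nabla h=0$ on $\bar S$.

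For $x\in S$ and $p=P(x\mid\bar S)$, (1) gives $E(p+s(x-p))\ge s\,d(x)$ for $s\in[0,1]$. Dividing by $s$ and letting $s\downarrow0$ yields $\ell(x)\ge d(x)$. □

The next lemma controls the slope toward a solution of (2) at points other than the point of linearization.

LEMMA 2.2. *Let $v$ solve (2) at $x\in S$. For $z\in S$ and $\theta:=\|\nabla f(z)-\nabla f(x)\|$,*

$$\langle\nabla f(z),v-z\rangle\le\theta\,d(v)-E(z), \tag{5}$$

$$\langle\nabla h(z),v-z\rangle\le(\theta-1)\,d(v)-h(z). \tag{6}$$

*If $v\notin\bar S$, then $E(x)\ge h(x)\ge\frac12$ and $B(x,v)\ge\frac12$.*

*Proof.* With $p=P(v\mid\bar S)$, the left side of (5) equals

$$\langle\nabla f(z)-\nabla f(x),v-p\rangle+\langle\nabla f(x),v-p\rangle+\langle\nabla f(z),p-z\rangle .$$

These terms are at most $\theta d(v)$, $0$, and $-E(z)$, respectively. Subtracting $\ell(v)-\ell(z)$ from (5) and using $\ell(v)\ge d(v)$ gives (6).

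The left side of (6) vanishes for $z=\bar x$ and for $z=v$. If $d(v)>0$, it follows that $\theta\ge1$ in both cases. Now apply (4). □

We need the classical rate (see, e.g., [13]) with a computable left side.

LEMMA 2.3. *For any of the three classical rules and any $K\ge1$, the number $b_K:=\max_{k<K}(f(x^k)-G_k)$ satisfies $b_K\le\bar f$ and*

$$f(x^K)-b_K\le\frac{2\kappa^2}{K+2}.$$

*Proof.* The first claim follows from $G_k\ge E_k$. Put $a_k=f(x^k)-b_K$, so that $G_k\ge a_k$ for $k<K$. By (4), each rule gives $a_{k+1}\le(1-s)a_k+s^2\kappa^2/2$ with $s=2/(k+2)$. Induction gives $a_k\le2\kappa^2/(k+2)$ for $1\le k\le K$. □

Lemmas 2.2 and 2.3 yield, for all three rules, the baseline estimate

$$T\le4\kappa^2 . \tag{7}$$

## 3. Exact line search.

### 3.1. The upper bound.

A step toward a point near $\bar S$ reduces $f$ substantially. A step toward a distant point may not, but it increases $\ell$, and $\ell$ cannot exceed $E$. Balancing these effects improves (7).

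THEOREM 3.1. *With exact line search, $T\le72\kappa^{3/2}$ and $x^{T+1}\in\bar S$.*

*Proof.* The second claim holds because $f(x^{T+1})\le f(v^T)$.

For $k<T$ put $d_k=d(v^k)$ and $\theta_k=\|\nabla f(x^{k+1})-\nabla f(x^k)\|$. Since $G_k\ge\frac12$, we have $\gamma_k>0$. Whether or not $\gamma_k=1$, the line search gives

$$\langle\nabla f(x^{k+1}),v^k-x^{k+1}\rangle=0,\qquad\langle\nabla f(x^{k+1}),x^k-x^{k+1}\rangle\ge0 .$$

From (5), (4), and the Lipschitz condition, respectively,

$$E_{k+1}\le\theta_kd_k,\qquad E_k-E_{k+1}\ge\tfrac12\theta_k^2,\qquad\theta_k\le\gamma_k\kappa . \tag{8}$$

For $1\le k<T$ we have $\frac12\le E_k\le E(v^0)\le\kappa^2/2$. Partition these indices into the intervals

$$I_\varepsilon=\{k:1\le k<T,\ \varepsilon\le E_k<2\varepsilon\},\qquad\varepsilon=\tfrac12,1,2,4,\dots .$$

At most $1+2\log_2\kappa$ of them are nonempty. Let $J_\varepsilon$ be $I_\varepsilon$ without its last element. For $k\in J_\varepsilon$, (8) gives

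$$E_k-E_{k+1}\ge\frac{\varepsilon^2}{2d_k^2},\qquad\gamma_kd_k\ge\frac\varepsilon\kappa . \tag{9}$$

The total decrease of $E$ over $J_\varepsilon$ is less than $\varepsilon$. Hence $|J_\varepsilon|\le2\kappa^2/\varepsilon$, and at most $32\varepsilon$ indices of $J_\varepsilon$ have $d_k<4\varepsilon$. Each of these steps lowers $\ell$ by less than $2\varepsilon$.

At every other index of $J_\varepsilon$ we have $\ell(x^k)<2\varepsilon\le d_k/2$ and $\ell(v^k)\ge d_k$, so

$$\ell(x^{k+1})-\ell(x^k)\ge\frac{\gamma_kd_k}2\ge\frac\varepsilon{2\kappa}.$$

The net increase of $\ell$ over $J_\varepsilon$ is less than $2\varepsilon$. There are therefore at most $4\kappa(1+32\varepsilon)$ such indices. As $\varepsilon\ge\frac12$ and $\kappa\ge2$, we conclude that

$$|J_\varepsilon|\le\min\{152\kappa\varepsilon,\ 2\kappa^2/\varepsilon\}. \tag{10}$$

The two expressions agree at the value $\sqrt{304}\,\kappa^{3/2}$. Summing a geometric series on each side of the crossing point gives $\sum|J_\varepsilon|\le4\sqrt{304}\,\kappa^{3/2}\le70\kappa^{3/2}$. Thus $T\le70\kappa^{3/2}+2+2\log_2\kappa\le72\kappa^{3/2}$. □

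### 3.2. The lower bound.

The exponent in Theorem 3.1 cannot be reduced.

THEOREM 3.2. *For every even $m\ge2$ there are a convex function $f$ on $\mathbf R^8$, a polytope $S$, and a vertex $x^0$ of $S$ with*

$$L=3,\qquad D=21m^2,\qquad\alpha=1/21,\qquad\bar S=\{0\},$$

*for which exact line search has*

$$T\ge m^3+3m>(\kappa/1323)^{3/2}.$$

*In each of the first $m^3+3m$ iterations, both (2) and the line search have a unique solution.*

Estimate (10) shows what such an example must do. The error must stay of order $m$. Runs of about $m^2$ small steps must alternate with steps that lower $\ell$ by order $m$ but lower $f$ by only $O(1)$.

We prescribe such a trajectory in $\mathbf R^5$ and fit a problem to it, in the spirit of [3], [18]. That problem has many ties. The following lemma removes them with three more variables. Its choice of affine pieces follows Afriat's construction [1].

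LEMMA 3.3. *Let $\gamma_0,\dots,\gamma_{N-1}\in(0,1)$. There are points $w^0,b^0,\dots,b^{N-1}$ in the unit ball of $\mathbf R^3$ and a strictly convex function $\psi$ on $\mathbf R^3$, with Lipschitz gradient and $\nabla\psi(0)=0$, such that the points $w^{k+1}:=w^k+\gamma_k(b^k-w^k)$ have the following properties for $0\le k<N$:*

(a) *$\langle\nabla\psi(w^k),b^k\rangle<0$, and $\langle\nabla\psi(w^k),b^j-b^k\rangle>0$ for $j\ne k$;*

(b) *$b^k\ne w^k$ and $\langle\nabla\psi(w^{k+1}),b^k-w^k\rangle=0$.*

*Proof.* Put $\tau_k=3^{-k-1}$, $b^k=(\tau_k,\tau_k^2,0)$, and $w^0=(0,0,1)$. The third coordinate of $w^k$ is positive for $0\le k\le N$. Hence $w^k\neq b^k$, and we can choose $\beta_k$ so that $g^k:=(-2\tau_k,1,\beta_k)$ satisfies $\langle g^k,w^k\rangle=3\tau_k^2$.

The quantity

$$\langle g^k,b^j\rangle=(\tau_j-\tau_k)^2-\tau_k^2$$

is uniquely minimized at $j=k$, is negative for $j\ge k$, and equals $3\tau_k^2$ for $j=k-1$. The last fact says that $g^{k+1}$ is orthogonal to $b^k-w^{k+1}=(1-\gamma_k)(b^k-w^k)$. It therefore suffices to make $\nabla\psi(w^k)$ a positive multiple of $g^k$ for $0\le k\le N$.

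Set $w^{N+1}=0$. For $k<j\le N$, the point $w^j$ is a convex combination of $w^k,b^k,\dots,b^{j-1}$ in which $w^k$ has weight less than one. Consequently

$$\langle g^k,w^j-w^k\rangle<0\qquad(k<j\le N+1). \tag{11}$$

Let $A_{N+1}\equiv0$, and for $k=N,\dots,0$ define

$$A_k(w)=c_k+\lambda_k\langle g^k,w-w^k\rangle$$

as follows. First choose $c_k>\max_{j>k}A_j(w^k)$. Then, using (11), choose $\lambda_k>0$ so large that $A_k(w^j)<A_j(w^j)$ for all $j>k$.

At each $w^k$, the function $A_k$ is now strictly larger than all the others. For small $\epsilon>0$ the same is true of the $k$th term in

$$\max_{0\le k\le N+1}\{A_k(w)+\epsilon\|w-w^k\|^2\}=\epsilon\|w\|^2+\pi(w).$$

Here $\pi$ is a maximum of finitely many affine functions and is affine near each $w^k$.

Convolve $\pi$ with a smooth probability density supported in a sufficiently small ball about the origin. The result $\tilde\pi$ is convex, has a Lipschitz gradient, and has the same gradient as $\pi$ at each $w^k$. Then $\psi=\epsilon\|\cdot\|^2+\tilde\pi$ satisfies $\nabla\psi(w^k)=\lambda_kg^k$ for $k\le N$ and $\nabla\psi(0)=0$. □

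*Proof of Theorem 3.2.* Put $\delta=m^{-2}$ and $N=m(m^2+3)$.

*Step 1: a function on $\mathbf R^5$.* For $\xi=(t,y,z_1,z_2,z_3)$ define linear forms $u_i(\xi)=\langle a^i,\xi\rangle$ by

$$u_0=t,\qquad u_1=z_1+y/m,\qquad u_2=z_1-y/m,\qquad u_3=z_2,\qquad u_4=z_3 .$$

A point is determined by $t$ and $u:=(u_1,u_2,u_3,u_4)$. Let $q^i=a^i-a^0$ and $C=\operatorname{co}\{q^0,\dots,q^4\}$, and set

$$\varphi(\xi)=t+\max_{q\in C}\{\langle q,\xi\rangle-\tfrac16\|q\|^2\}.$$

This function is convex, and its gradient $a^0+P(3\xi\mid C)$ is $3$-Lipschitz. Since $q^0=0$, we have $\varphi(\xi)\ge t$ and $\varphi(0)=0$.

By the variational characterization of the projection, $\nabla\varphi(\xi)=a^i$ if and only if

$$3\,(u_i(\xi)-u_j(\xi))\ge\langle q^i,q^i-q^j\rangle\qquad(j=0,\dots,4).$$

The right side equals $2\delta$ when $\{i,j\}=\{1,2\}$. It never exceeds $3$, because $\|q^i\|^2\le2+\delta$ and $\langle q^i,q^j\rangle\ge0$.

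Say that an index $i\in\{1,2,3,4\}$ *leads* at $\xi$ if $u_i-u_j\ge\delta$ when $\{i,j\}=\{1,2\}$, and $u_i-u_j\ge1$ for every other $j\ne i$, including $j=0$. We have shown that

$$\nabla\varphi(\xi)=a^i\quad\text{whenever $i$ leads at }\xi . \tag{12}$$

*Step 2: the trajectory.* We define targets $\eta^k$, step sizes $\gamma_k\in(0,1)$, and points $\xi^{k+1}=\xi^k+\gamma_k(\eta^k-\xi^k)$. Let

$$U(r)=\bigl(r,\ r-\delta,\ r-2,\ \tfrac{r+1}2\bigr).$$

The point $\xi^0$ has $t=m$ and $u=U(8m)$. There are $m$ rounds, indexed by $r=8m,8m-4,\dots,4m+4$, so that always $r\ge12$. Round $r$ takes $u$ from $U(r)$ to $U(r-4)$ by $m^2$ small steps followed by three large steps.

Before small step $j$, where $0\le j<m^2$, the larger of $u_1,u_2$ equals $r-j\delta$ and the smaller equals $r-(j+1)\delta$. The target has $t=m^2$. Its $u$-vector is the current one with the larger of $u_1,u_2$ replaced by $0$. The step size is

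$$\gamma=\frac{2\delta}{r-j\delta}\le\frac1{2m^3}.$$

This step lowers the larger of $u_1,u_2$ by $2\delta$ and leaves the other three entries of $u$ unchanged. Thus $u_1$ and $u_2$ exchange roles. Since $m^2$ is even, the small steps end at the first point in the table below.

The large steps have $\gamma=\frac12$, and their targets have $t=m$.

| $u$ at the current point | leading index | $u$ at the target |
|---|---|---|
| $(r-1,\ r-1-\delta,\ r-2,\ \frac{r+1}2)$ | 1 | $(0,\ 0,\ r-2,\ \frac{3r-13}2)$ |
| $(\frac{r-1}2,\ \frac{r-1-\delta}2,\ r-2,\ r-3)$ | 3 | $(\frac{3r-15}2,\ \frac{3r-15-3\delta}2,\ 0,\ r-3)$ |
| $(r-4,\ r-4-\delta,\ \frac{r-2}2,\ r-3)$ | 4 | $(r-4,\ r-4-\delta,\ \frac{3r-22}2,\ 0)$ |
| $(r-4,\ r-4-\delta,\ r-6,\ \frac{r-3}2)=U(r-4)$ | 1 | |

In the first column, each entry after the first is the midpoint of the two vectors in the preceding row.

Suppose that $t\le3m/2$ at the start of a round. The small steps add at most $m^2\cdot m^2/(2m^3)=m/2$ to $t$. After each large step, $t\le3m/2$ again. By induction, $t\le2m$ along the whole trajectory.

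It follows that the larger of $u_1,u_2$ leads during the small steps, and that the indices in the table lead as stated. Write $i(k)$ for the index that leads at $\xi^k$. Inspection of the small steps and of the table gives, for $0\le k<N$,

$$u(\eta^k)\ge0,\qquad u_{i(k)}(\eta^k)=0,\qquad u_{i(k+1)}(\eta^k-\xi^k)=0. \tag{13}$$

*Step 3: the problem in $\mathbf R^8$.* Apply Lemma 3.3 to these step sizes, and put

$$x^k=(\xi^k,w^k),\qquad v^k=(\eta^k,b^k),\qquad S=\operatorname{co}\{0,x^0,v^0,\dots,v^{N-1}\},$$

$$f(\xi,w)=\varphi(\xi)+\mu\,(\psi(w)-\psi(0)).$$

Then (3) holds. The point $x^0$ is a vertex, being the only generator with nonzero last coordinate. For small $\mu>0$ the gradient of $f$ is $3$-Lipschitz.

Fix $k<N$. By (12), (13), and Lemma 3.3(a),

$$\langle\nabla f(x^k),v^j-v^k\rangle=u_{i(k)}(\eta^j)+\mu\langle\nabla\psi(w^k),b^j-b^k\rangle>0\qquad(j\ne k),$$

$$\langle\nabla f(x^k),0-v^k\rangle=-\mu\langle\nabla\psi(w^k),b^k\rangle>0 .$$

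Moreover,

$$\langle\nabla f(x^k),x^0-v^k\rangle=u_{i(k)}(\xi^0)+\mu\langle\nabla\psi(w^k),w^0-b^k\rangle.$$

Every entry of $U(8m)$ is positive, so we can fix $\mu$ small enough that this is also positive for all $k<N$. Hence $v^k$ is the unique solution of (2) at $x^k$.

By (12), (13), and Lemma 3.3(b), $\langle\nabla f(x^{k+1}),v^k-x^k\rangle=0$, and $f$ is strictly convex on $[x^k,v^k]$. Hence $x^{k+1}$ is the unique result of the line search. The method therefore follows the prescribed trajectory.

*Step 4: the constants.* Recall that $y=m(u_1-u_2)/2$ and $z_1=(u_1+u_2)/2$. Every generator of $S$ has $\|w\|\le1$.

A target of a small step has $t=m^2$ and $u\in[0,8m]^4$. Thus $|y|$ and each $|z_i|$ are at most $4t$, and its norm in $\mathbf R^8$ is at most $\sqrt{66}\,t\le9t$.

A target of a large step, and also $x^0$, has $t=m$, $u\in[0,12m]^4$, and $|y|\le1$. Its norm is at most $\sqrt{435}\,t\le21t$.

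So the diameter of $S$ is at most $2\max\{9m^2,21m\}\le21m^2$. By convexity, $\|x\|\le21t$ throughout $S$, and therefore

$$f(x)\ge t\ge\|x\|/21\quad(x\in S),\qquad f(0)=0 .$$

This is (1) with $\bar S=\{0\}$ and $\alpha=1/21$, so $\kappa=1323m^2$. None of $v^0,\dots,v^{N-1}$ is zero, so $T\ge N$. □

*Remarks.* 1. In this example the vertex gap is $\nu=m$, so Garber's bound $O(LD^2/\nu)$ is attained as well.

2. The inequalities that select $v^k$ may hold by very small margins. The theorem concerns exact solutions of the subproblems and makes no claim about rounding errors.

## 4. Other step size rules.

### 4.1. Open loop steps.

The same exponent arises here for a different reason. After about $2\kappa$ iterations, every step contracts $h$.

THEOREM 4.1. *With $\gamma_k=2/(k+2)$ we have $T\le4\kappa^{3/2}$.*

*Proof.* Let $k_0=\lceil2\kappa\rceil\le\frac52\kappa$. For $k\ge k_0$ the gradient changes by at most $\gamma_k\kappa\le1$ in step $k$. By (6),

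$$\langle\nabla h(x^{k+1}),v^k-x^{k+1}\rangle\le-h(x^{k+1}).$$

Since $x^k-x^{k+1}=-\frac{\gamma_k}{1-\gamma_k}(v^k-x^{k+1})$, convexity of $h$ gives $h(x^{k+1})\le(1-\gamma_k)h(x^k)$. With Lemma 2.3,

$$h(x^k)\le\frac{k_0(k_0+1)}{k(k+1)}\cdot\frac{2\kappa^2}{k_0+2}\le\frac{5\kappa^3}{k^2}\qquad(k\ge k_0).$$

This is less than $\frac12$ for $k=\lfloor4\kappa^{3/2}\rfloor$, and Lemma 2.2 applies. □

*Example 4.2.* For each integer $K\ge1$ we give a problem in $\mathbf R^3$ with a unique solution, $\kappa\le14K$, and $T>K^{3/2}$.

Let $m=4K$. Put $H(z)=z^2/2$ for $|z|\le2$ and $H(z)=2|z|-2$ otherwise. Take

$$f(t,y,z)=t+\tfrac12y^2+H(z),\qquad S=\operatorname{co}\{0,w,a^+,a^-\},$$

where $w=(1,0,-1)$ and $a^\pm=(m,\pm m,m)$. On $S$ we have $f(x)\ge t\ge\|x\|/\sqrt3$. Thus $\bar S=\{0\}$, and we may take $L=1$, $\alpha=1/\sqrt3$, and $D=2m$.

Start at $x^0=a^-$. Whenever $z_k\ge2$, the objective of (2) takes the values $0$, $-1$, and $3m\pm my_k$ at $0$, $w$, and $a^\pm$. In particular, $0$ does not solve (2). If also $|y_k|\ge4$, the unique solution is the point $a^\pm$ whose sign is opposite to that of $y_k$. Induction now gives

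$$z_k=m,\qquad\tfrac12k(k+1)\,y_k=(-1)^{k+1}\lceil k/2\rceil m\qquad(1\le k\le K),$$

because this formula implies $|y_k|\ge m/(k+1)\ge4$ for $k<K$.

Since $z\ge-1$ on $S$, every step satisfies $z_{k+1}+1\ge(1-\gamma_k)(z_k+1)$. For $K\le k\le K^{3/2}$ we obtain

$$z_k+1\ge m\,\frac{K(K+1)}{k(k+1)}\ge\frac{4K^3}{k^2}\ge4 .$$

Hence $T>K^{3/2}$.

### 4.2. Short steps.

For this rule (7) has the correct order, even for quadratic programs over a tetrahedron.

*Example 4.3.* Let $m\ge5$, $x^0=(3,0,3)$, $w=(1,m,-1)$, and

$$f(t,y,z)=t+\tfrac12z^2,\qquad S=\operatorname{co}\{(0,0,0),\ (0,m,0),\ x^0,\ w\}.$$

On $S$ we have $|z|\le t$ and $0\le y\le m$. Thus $\bar S$ is the segment joining the first two vertices, and $d(x)\le\sqrt2\,t$. We may take $L=1$, $\alpha=1/\sqrt2$, and $D=\sqrt{m^2+20}$, so that $\kappa\le2m$.

Suppose that $x^k=w+s_k(x^0-w)$ with $\frac12<s_k\le1$. Then $z_k=4s_k-1>1$, and $w$ is the unique solution of (2). Also $G_k=s_k(2+4z_k)\le14s_k$ and $\|w-x^k\|\ge s_km$. The next iterate therefore has the same form, with $s_{k+1}\ge s_k-14/m^2$. Since $s_0=1$,

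$$T\ge m^2/28\ge\kappa^2/112 .$$

The next theorem shows that this example needs a nonunique solution. It also shows that Theorem 3.2 needs a nonquadratic objective. By the *Armijo rule* we mean that $\gamma_k$ is the largest of $1,\frac12,\frac14,\dots$ for which $f(x^{k+1})\le f(x^k)-\gamma_kG_k/2$.

THEOREM 4.4. *We have $T\le2+24\kappa\ln(24\kappa^2)$ in each of the following cases:*

(a) *$\bar S$ is a single point, and the short step rule or the Armijo rule is used;*

(b) *$f$ is quadratic, and exact line search is used.*

*Proof.* Let $k<T$ and $\rho_k=d(x^k)+d(v^k)\le2\kappa$. We first check that

$$E_k-E_{k+1}\ge\tfrac12\gamma_kG_k,\qquad\gamma_k\ge\min\{1,\ G_k/(2\rho_k^2)\}. \tag{14}$$

In case (a), $\|v^k-x^k\|\le\rho_k$. By (4), every step size not exceeding $G_k/\|v^k-x^k\|^2$ gives the required decrease. This proves (14) for both rules.

In case (b), Lemma 2.1 shows that the Hessian $Q$ annihilates $\bar S-\bar S$. Hence $q:=\langle v^k-x^k,Q(v^k-x^k)\rangle\le\rho_k^2$. The exact step is $\min\{1,G_k/q\}$, read as $1$ if $q=0$, and it satisfies (14).

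Now put $\Phi_k=3E_k-\ell(x^k)$, so that $2E_k\le\Phi_k\le3E_k$. Using (14) and $G_k\ge\ell(x^k)\ge d(x^k)$, we find

$$\Phi_k-\Phi_{k+1}\ge\gamma_k\bigl(\tfrac32G_k+\ell(v^k)-\ell(x^k)\bigr)\ge\tfrac12\gamma_k\max\{G_k,\rho_k\}\ge\frac{G_k}{8\kappa}\ge\frac{\Phi_k}{24\kappa}.$$

We may assume $T\ge2$. If $G_0\ge8\kappa^2$, then $\gamma_0=1$ and $E_1\le\kappa^2/2$. Otherwise $E_1\le G_0<8\kappa^2$. In both cases $\Phi_1\le24\kappa^2$. By Lemma 2.2,

$$1\le\Phi_{T-1}\le24\kappa^2\exp\bigl(-(T-2)/(24\kappa)\bigr),$$

which is the assertion. □

In particular, the short step and Armijo rules solve the problems of Theorem 3.2 in $O(m^2\log m)$ iterations, while exact line search takes more than $m^3$. We have not determined whether the logarithm in Theorem 4.4 is necessary.

## 5. Optimal termination of algorithms.

By Lemma 2.2, termination follows once $h$ is small. This suggests choosing steps that reduce $h$. The function $h$ is unknown to an algorithm, but it differs from $f$ by an affine function. The two therefore have the same remainder $B$, which can be computed.

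*Algorithm 5.1.* For $K=1,2,4,\dots$ perform the following two phases.

1. Take $K$ open loop steps from $x^0$, and put $\omega=(f(x^K)-b_K)/K$, with $b_K$ as in Lemma 2.3.
2. Take $K$ further steps (3). Use $\gamma_k=1$ if $B(x^k,v^k)\le2\omega$. Otherwise choose any $\gamma_k\in(0,1)$ with $\omega\le B(x^k,x^{k+1})\le2\omega$.

As soon as a point $v^k$ is computed, solve (2) at $x=v^k$. If $v^k$ attains the minimum in that problem, then $v^k\in\bar S$, and the algorithm stops.

If $\omega=0$, then $x^K\in\bar S$, and the algorithm stops at $v^K$ by Lemma 2.2. If $\omega>0$, continuity shows that bisection finds a suitable $\gamma_k$ in finitely many trials. These trials use only values and gradients of $f$, which we do not count. None of $L$, $D$, and $\alpha$ is required.

THEOREM 5.2. *Algorithm 5.1 stops at a point of $\bar S$ after solving fewer than $48\kappa$ problems (2).*

*Proof.* Let $K$ be the first power of two with $K\ge3\kappa$, and suppose that phase 2 is reached with this $K$. Lemmas 2.1 and 2.3 give

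$$\omega<2\kappa^2/K^2<\tfrac14,\qquad h(x^K)\le E_K\le K\omega .$$

Consider a step of this phase with $v^k\notin\bar S$. By Lemma 2.2, $B(x^k,v^k)\ge\frac12>2\omega$. Thus $\gamma_k\in(0,1)$ and $\omega\le B(x^k,x^{k+1})<\frac12$.

By (4), the gradient changes by less than $1$ in this step. Hence (6) gives $\langle\nabla h(x^{k+1}),v^k-x^{k+1}\rangle\le0$. As $x^k-x^{k+1}$ is a negative multiple of $v^k-x^{k+1}$,

$$h(x^k)-h(x^{k+1})=B(x^k,x^{k+1})+\langle\nabla h(x^{k+1}),x^k-x^{k+1}\rangle\ge\omega .$$

After $K-1$ such steps we have $h\le\omega<\frac12$, so the next solution of (2) lies in $\bar S$.

The total number of iterations is at most $2(1+2+4+\dots+K)<4K<24\kappa$. Each solves two problems (2). □

Finally, we show that the order $\kappa$ cannot be improved. Consider any algorithm, possibly randomized, that knows $f$, $L$, $D$, and $\alpha$. It learns about $S$ only by submitting vectors $q$ to an oracle, which returns a minimizer of $\langle q,\cdot\rangle$ over $S$. Neither the queries nor the output are restricted. The example below modifies the simplex used in [13], [14] by adding a sharp vertex and hiding the signs of the coordinates.

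THEOREM 5.3. *Let $n\ge4$ and $f(x)=\frac12\|x\|^2$ on $\mathbf R^n$. For every such algorithm making at most $n/16$ queries, there are a polytope $S$ and an oracle for it such that the algorithm outputs the solution with probability at most $\frac12$. The solution is unique, and $L=1$, $D=\sqrt2$, $\alpha=1/(4n)$, so that $\kappa<6n$.*

*Proof.* Let $e^1,\dots,e^n$ be the unit vectors. For $\sigma\in\{-1,1\}^n$ put

$$\bar x=\frac{\sigma}{2n},\qquad S_\sigma=\operatorname{co}\{\bar x,\sigma_1e^1,\dots,\sigma_ne^n\}.$$

We have $\langle\bar x,\sigma_ie^i-\bar x\rangle=1/(4n)$ and $\|\sigma_ie^i-\bar x\|\le1$. Hence the diameter is $\sqrt2$, and

$$f(x)-f(\bar x)\ge\langle\bar x,x-\bar x\rangle\ge\frac{\|x-\bar x\|}{4n}\qquad(x\in S_\sigma).$$

Given $q$, the oracle inspects the signs $\sigma_i$ in order of decreasing $|q_i|$, with ties broken by index. It stops at the first $i$ with $\sigma_iq_i\le0$ and returns $\sigma_ie^i$. This answer is valid, since $\sigma_iq_i=\min_j\sigma_jq_j$ and $\langle q,\bar x\rangle\ge\frac12\sigma_iq_i\ge\sigma_iq_i$. If there is no such $i$, all signs have been inspected, and the oracle returns a minimizer by any fixed rule.

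Choose $\sigma$ uniformly at random, and fix the random choices of the algorithm. The answers are determined by the inspected signs. Conditional on the inspections so far, the other signs are independent and uniform. Each sign inspected for the first time thus ends the current scan with probability at least $\frac12$. A query therefore inspects at most two new signs in expectation, and the expected total is at most $n/8$.

By Markov's inequality, the probability that at least $n/2$ signs are inspected is at most $\frac14$. If fewer are inspected, the output equals $\bar x$ with conditional probability at most $2^{-n/2}\le\frac14$. The success probability, averaged over $\sigma$ and the algorithm's choices, is at most $\frac12$. So it is at most $\frac12$ for some $\sigma$. □
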